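# DIFFERENTIATION OF THE SUBGRADIENT FLOWS OF AMENABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A subgradient mapping can state a condition on a point, $v\in\partial f(x)$, or a law of motion,

$$\dot x(t)\in \dot u(t)-\partial f(x(t)),\qquad x(0)=u(0).\tag{1.1}$$

When $f$ is the indicator of a set, (1.1) is a sweeping process, the stop operator of hysteresis, and the Skorokhod problem of probability. Poliquin [12] showed that $\partial f$ is proto-differentiable for every "amenable" function $f$, that is, every qualified composition of a piecewise linear-quadratic convex function with a $C^2$ mapping. So the static problem can always be differentiated. We ask when the same is true of the flow $S:u\mapsto x$.

The answer is given in Theorem 5.3, for amenable functions whose domain is compact and has tangent cones with nonempty interior. *The flow is directionally differentiable at every absolutely continuous input if and only if each set $\partial f(x)$ is a translate of a cone whose generators have pairwise nonpositive inner products.* We call such functions "non-obtuse". Nothing is assumed about the times at which a trajectory meets the boundary, or about independence of the constraints. Differentiability is meant at each fixed time, since the derivative may jump.

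For non-obtuse functions the flow extends to all continuous inputs. In Section 4 we prove that it is differentiable, in directions of bounded variation, at every input of finite $p$-variation with $p<2$ and at almost every Brownian path. We also give equations that determine the derivative. The conclusion fails for $p>2$, already for the unit ball of $\mathbf R^3$. The case $p=2$ is left open.

The closest earlier result is that of Brokate and Christof [2]. For indicators of full-dimensional convex polyhedra and continuous inputs of bounded variation, they proved that differentiability is equivalent to non-obtuseness. Mandelbaum and Ramanan [10] differentiated Harrison–Reiman reflection on an orthant at all continuous inputs; see also [7] for other polyhedra and [9] for state-dependent reflection. For smooth domains and Brownian input, differentiability in the initial point is due to Burdzy [3] and Andres [1], whose methods are probabilistic. Our argument is deterministic and treats curvature and corners together. It borrows the contraction principle of [6], the maximum formula of [8] and [10], and the $p$-variation estimate for reflection of [5].

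For a simple example, take $u(t)=x_0+tv$. Then (1.1) is steepest descent for the tilted function $f-\langle v,\cdot\rangle$. The theorem of [12] describes how the rest points move with $v$. For non-obtuse $f$, Theorem 4.3 describes how the whole descent path moves with $v$ and $x_0$.

**2. Amenable functions and their flows.** We follow the terminology of [12]. In [14] these functions are called fully amenable.

*Definition 2.1.* A function $f$ is *amenable* at $\bar x\in\operatorname{dom}f$ if $f=g\circ F$ near $\bar x$, where $g$ is piecewise linear-quadratic and convex, $F$ is $C^2$, and no nonzero $y\in N_{\operatorname{dom}g}(F(\bar x))$ satisfies $\nabla F(\bar x)^Ty=0$.

Throughout the paper, *$C=\operatorname{dom}f\subset\mathbf R^n$ is nonempty and compact, $f$ is amenable at every point of $C$, and every tangent cone $T_C(x)$ has nonempty interior.*

We recall some consequences; see [14, Chapter 10]. The function $f$ is Lipschitz on $C$, say with constant $L$. The mapping $\partial f(x)=\nabla F(x)^T\partial g(F(x))$ has closed graph. Its values are polyhedra with the pointed recession cone $N_C(x)$. The qualification bounds the multipliers of a subgradient $v$ by a multiple of $1+|v|$. Hence there is $c$ such that

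$$f(y)\ge f(x)+\langle v,y-x\rangle-c(1+|v|)|y-x|^2\qquad(x,y\in C,\ v\in\partial f(x)).\tag{2.1}$$

In particular, for every unit vector $\nu\in-N_C(x)$,

$$\langle \nu,y-x\rangle\ge-c|y-x|^2\qquad(y\in C).\tag{2.2}$$

At a boundary point $\bar x$, the qualification and the pointedness of $N_C(\bar x)$ make $N_{\operatorname{dom}g}(F(\bar x))$ pointed. So near $\bar x$ there is a representation by finitely many $C^2$ functions,

$$C=\{x:G_j(x)\ge0\text{ for all }j\},\qquad G_j(\bar x)=0,\tag{2.3}$$

in which the $e_j=\nabla G_j(\bar x)$ are unit vectors lying in an open half-space. The active gradients generate $-N_C(x)$. If $\langle d,e_j\rangle>0$ for all $j$, then $C$ is locally a Lipschitz epigraph in the direction $d$.

Fix $T>0$. An *input* is a continuous function $u:[0,T]\to\mathbf R^n$ with $u(0)\in C$. We write $V_p(u)=\sup(\sum|u(t_k)-u(t_{k-1})|^p)^{1/p}$, the supremum being over all partitions.

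PROPOSITION 2.2. *For each absolutely continuous input $u$, (1.1) has exactly one solution $x=S(u)$. It satisfies $|\dot x|\le|\dot u|+L$ almost everywhere, and for a constant $c'$*

$$\sup|S(u)-S(\hat u)|\le e^{c'(T+V_1(u)+V_1(\hat u))}\big(|u(0)-\hat u(0)|+V_1(u-\hat u)\big).\tag{2.4}$$

*Proof.* Along a solution, (2.1) gives $(f\circ x)^{\cdot}=\langle\dot u-\dot x,\dot x\rangle$ almost everywhere, and this yields the bound on $\dot x$. Then (2.1) and Gronwall's lemma give (2.4). By (2.1), $f$ and its tilts are primal lower nice, so existence for piecewise linear $u$ follows from [11]. The two estimates extend existence to all $u$ by approximation in $W^{1,1}$, because $\partial f$ has closed graph and convex values. ∎

*Definition 2.3.* Consider families $h_\varepsilon$ such that $h_\varepsilon\to h$ uniformly as $\varepsilon\downarrow0$, $V_1(h_\varepsilon)$ is bounded, and $S(u+\varepsilon h_\varepsilon)$ is defined. The flow is *directionally differentiable* at $u$ if, for every such family and every $t$, the limit

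$$S'(u;h)(t)=\lim_{\varepsilon\downarrow0}\frac{S(u+\varepsilon h_\varepsilon)(t)-S(u)(t)}{\varepsilon}$$

exists.

**3. Non-obtuse functions.** Let $E(x)$ be the set of unit vectors on the extreme rays of $-N_C(x)$.

*Definition 3.1.* The function $f$ is *non-obtuse* if, for every $x\in C$, we have $\partial f(x)=b(x)+N_C(x)$ for some vector $b(x)$, and distinct members of $E(x)$ have nonpositive inner product.

The members of $E(x)$ are then linearly independent, since they also lie in an open half-space. The representation (2.3) may still be degenerate. We first show that it cannot conceal small faces that shrink to a point.

LEMMA 3.2. *If $f$ is non-obtuse, then $E$ has closed graph.*

*Proof.* Call a boundary point smooth if its normal cone is a ray. It suffices to show that $E(\bar x)$ is exactly the set of limits of inner unit normals at smooth points $x\to\bar x$. These limits generate $-N_C(\bar x)$, by [4, Theorem 2.5.1]. So they include $E(\bar x)$.

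Conversely, let $e$ be such a limit. It is one of the $e_j$ in (2.3), and we may assume that not all the $e_j$ equal $e$. Choose $d$ with all $\langle d,e_j\rangle>0$, and put $d'=d-\langle d,e\rangle e$. For a generic $d$,

$$\langle d',e_j\rangle\ne0\quad\text{whenever }e_j\ne e.\tag{3.1}$$

Work in a neighborhood where $|\nabla G_j-e_j|\le\vartheta$, with $\vartheta$ small. Let $U$ be the set of boundary points at which every active index has $e_j=e$. It is relatively open in the boundary and accumulates at $\bar x$.

For $x\in U$ close to $\bar x$, follow the boundary curve $y(s)=x+sd'+\varphi(s)d$ for $0\le s\le s_0$. Here $\varphi$ is Lipschitz, $\varphi(0)=0$, and $s_0>0$ does not depend on $x$. The velocity is almost everywhere orthogonal to the active gradients, so $\varphi'=O(\vartheta)$ while the curve is in $U$.

Suppose that the curve first leaves $U$ at $y^*$. Some index with $e_j=e$ is active there. Since the curve arrives from within $C$, every active index satisfies $\langle e_j,d'\rangle\le O(\vartheta)$. By (3.1), either $e_j=e$ or $\langle e_j,d'\rangle<0$. In both cases $\langle e_j,e\rangle>0$.

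The members of $E(y^*)$ are normalized active gradients. Write an active gradient close to $e$ as a nonnegative combination of them, and take the inner product with $d'$. This shows that some member of $E(y^*)$ is close to $e$. Any other member would have positive inner product with that one, so there is no other. Thus $y^*$ is smooth and belongs to $U$, a contradiction.

The curve therefore stays in $U$. Letting $x\to\bar x$, we obtain $\langle e_j,d'\rangle\ge-O(\vartheta)$ for all $j$. By (3.1), $\langle e_j,d'\rangle>0$ whenever $e_j\ne e$. As $\langle e,d'\rangle=0$, the vector $e$ is extreme. ∎

PROPOSITION 3.3. *Let $f$ be non-obtuse and $\bar x\in C$. In a neighborhood of $\bar x$ there are relatively closed sets $\Sigma_1,\dots,\Sigma_r\subset C$ containing $\bar x$, and Lipschitz vector fields $n_1,\dots,n_r$, with the following properties.*

(a) *The $n_i(\bar x)$ are linearly independent, and $E(x)=\{n_i(x):x\in\Sigma_i\}$.*

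(b) *The directional derivative $n_i'(x;\xi)$ exists when $x\in\Sigma_i$, $\xi\in T_C(x)$ and $\langle n_i(x),\xi\rangle=0$.*

(c) *The field $b$ extends from $C$ to a Lipschitz field, and $b'(x;\xi)$ exists when $\xi\in T_C(x)$.*

*Proof.* Let $E(\bar x)=\{\bar n_1,\dots,\bar n_r\}$. For $x$ near $\bar x$, Lemma 3.2 places each member of $E(x)$ close to some $\bar n_i$. At most one member is close to a given $\bar n_i$. Call it $n_i(x)$, and let $\Sigma_i$ be the set where it exists. Then $\Sigma_i$ is relatively closed, and $n_i$ is a continuous selection on $\Sigma_i$ from the $C^1$ fields $\nabla G_j/|\nabla G_j|$.

Put $c_i=\min\{G_j:e_j=\bar n_i\}$. If $x\in\Sigma_i$, then $c_i(x)=0$. Conversely, suppose that $x\in C$ and $c_i(x)=0$. Then a vector close to $\bar n_i$ is a nonnegative combination of $E(x)$, and independence forces $x\in\Sigma_i$.

Each $c_i$ is strictly differentiable at $\bar x$, with gradient $\bar n_i$. Together with suitable linear coordinates, the $c_i$ therefore form a bi-Lipschitz chart onto a cube. The connected set $\{c_1>0,\dots,c_r>0\}$ meets $C$ and misses its boundary. So in this chart $C$ is the convex set $\{c_1\ge0,\dots,c_r\ge0\}$, and the $\Sigma_i$ are its faces $\{c_i=0\}$.

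A continuous selection from finitely many Lipschitz mappings on a convex set is Lipschitz. Hence $n_i$ is Lipschitz on $\Sigma_i$, and we extend it to a Lipschitz field. For $x,\xi$ as in (b), the chart centered at $x$ provides a continuous curve $x+\varepsilon\xi+o(\varepsilon)$ in $\Sigma_i$. Along it, the difference quotient of $n_i$ is bounded, is continuous in $\varepsilon$, and has finitely many cluster points. It therefore converges, and (b) follows.

On $\operatorname{int}C$ the function $f$ is $C^1$. Locally, $b=\nabla f$ is a continuous selection there from the fields $\nabla(q\circ F)$, where $q$ runs over the quadratic pieces of $g$. The chart shows that $\operatorname{int}C$ is locally connected at $\bar x$, so $\nabla f$ has a limit at $\bar x$. This limit represents $f'(\bar x;\cdot)$ on $\operatorname{int}T_C(\bar x)$, and so equals $b(\bar x)$. Thus $b$ is locally a continuous selection from $C^1$ fields on all of $C$, and the preceding argument gives (c). ∎

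For non-obtuse $f$, (1.1) has a meaning for every continuous input:

$$x(t)=u(t)-\int_0^tb(x)\,ds+k(t)\in C,\qquad dk\in-N_C(x)\,|dk|,\tag{3.2}$$

where $k$ is continuous, of bounded variation, and $k(0)=0$.

THEOREM 3.4. (Saisho [15]) *Let $f$ be non-obtuse. Then (3.2) has exactly one solution $x=S(u)$ for every input, and $S$ is continuous for uniform convergence.*

The exterior sphere condition and the condition on nearby normals required in [15] are supplied by (2.2) and (2.3). The deterministic theorem there has $b=0$. A bounded Lipschitz drift is added by Schauder's theorem, and continuity then follows from compactness and uniqueness. Uniqueness follows from (2.2), which gives (2.4) with $V_1(k)+V_1(\hat k)$ in place of $V_1(u)+V_1(\hat u)$.

**4. Differentiability of the flow of a non-obtuse function.** In this section $f$ is non-obtuse, $x=S(u)$, and $\rho(t)$ is the distance from $x(t)$ to the boundary of $C$. The roughness of $u$ matters only when $\rho$ is small.

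*Definition 4.1.* The input $u$ is *moderate* if there are $p<2$ and a continuous $\tilde u$ with $V_p(\tilde u)<\infty$, such that $|u-\tilde u|=o(\delta)$ uniformly on $\{t:\rho(t)\le\delta\}$ as $\delta\downarrow0$.

Every input of finite $p$-variation with $p<2$ is moderate.

We work on short intervals $J=[t_0,t_1]$. Adjoin to $J$ an instant $*$ preceding $t_0$. Let $\|m\|$ be the 2-variation of a real function $m$, extended by $m(*)=0$. For vector functions put $\|m\|^2=\sum\|m_i\|^2$. A sequence bounded in this norm has a pointwise convergent subsequence, by Helly's argument.

We use the following facts of Young [16]. Suppose that $N$ is continuous, $V_q(N)<\infty$ with $q<2$, and $\|m\|<\infty$. Then the Stieltjes integral exists, and

$$\Big|\int_s^t(N-N(s))\,dm\Big|\le c_q\,V_q(N;[s,t])\,V_2(m;[s,t]).\tag{4.1}$$

Thus $\|\int N\,dm\|$, like $\|Nm\|$, is at most a constant times $(\sup|N|+V_q(N))\|m\|$. The integrals converge if $N$ converges uniformly and $m$ pointwise, with these variations bounded. For $p<q$ we also have

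$$V_q(N)\le(\operatorname{osc}N)^{1-p/q}\,V_p(N)^{p/q}.\tag{4.2}$$

The next lemma is a version, with an error term, of the estimate in [5].

LEMMA 4.2. *Let $m,z$ be bounded real functions vanishing at $*$. Suppose that for all $s<t$ in $\{*\}\cup J$*

$$\min\{m(s),\ \inf_{[s,t]}z-\kappa\}\le m(t)\le\max\{m(s),\ \sup_{[s,t]}z+\kappa\}.\tag{4.3}$$

*If $\kappa=0$, then $\|m\|\le\|z\|$. If $\kappa>0$, then for every $\lambda>1$*

$$\|m\|\le\lambda\|z\|+\Big(\frac{3\lambda\kappa}{\lambda-1}V_1(m)\Big)^{1/2}.$$

*Proof.* It suffices to consider partitions $*=\tau_0<\tau_1<\cdots$ on which the increments of $m$ alternate in sign. Let $\kappa'>\kappa$ and $s_0=*$. If the $j$th increment is positive, choose $s_j\in[\tau_{j-1},\tau_j]$ with $z(s_j)\ge m(\tau_j)-\kappa'$. If it is negative, choose $s_j$ in that interval with $z(s_j)\le m(\tau_j)+\kappa'$. Then

$$|m(\tau_j)-m(\tau_{j-1})|\le|z(s_j)-z(s_{j-1})|+2\kappa'.$$

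If $\kappa=0$, let $\kappa'\downarrow0$. Otherwise take $2\kappa'=3\kappa$. An increment exceeding $3\lambda\kappa/(\lambda-1)$ is at most $\lambda|z(s_j)-z(s_{j-1})|$. The squares of the remaining increments add up to at most $3\lambda\kappa V_1(m)/(\lambda-1)$. ∎

We now describe the derivative at a moderate input. Let $J$ lie in a small neighborhood of some time $\bar t$, and apply Proposition 3.3 at $\bar x=x(\bar t)$. On $J$,

$$dk=\sum_in_i(x)\,d\ell_i,$$

where $\ell_i$ is continuous and nondecreasing, $\ell_i(t_0)=0$, and $\ell_i$ increases only when $x\in\Sigma_i$. Let $N(t)$ be the matrix with columns $n_i(x-u+\tilde u)$. These equal $n_i(x)$ whenever $x$ is on the boundary. Define the nonempty sets

$$\Phi_i(t)=\{s\in[t_0,t]:x(s)\in\Sigma_i,\ \ell_i(s)=\ell_i(t)\},$$

with $*$ adjoined when $\ell_i(t)=0$.

The *linearized problem* asks for $w$ and $m$ of finite 2-variation, with $w(t_0)$ given, $m(t_0)=0$ and $w(t)\in T_C(x(t))$, such that

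$$w(t)=\eta(t)+\int_{t_0}^tN\,dm,\tag{4.4}$$

$$\eta(t)=w(t_0)+h(t)-h(t_0)-\int_{t_0}^tb'(x;w)\,ds+\sum_i\int_{t_0}^tn_i'(x;w)\,d\ell_i,\tag{4.5}$$

$$m_i(t)=\max_{s\in\Phi_i(t)}z_i(s),\qquad\text{where } z=m-N^Tw,\quad z(*)=0.\tag{4.6}$$

For $d\ell_i$-almost every $t$ we have $\Phi_i(t)=\{t\}$. Then (4.6) gives $\langle n_i(x),w\rangle=0$, so (4.5) is meaningful by Proposition 3.3.

*Note.* If $v=b(x)-\sum\lambda_in_i(x)\in\partial f(x)$, the proto-derivative of [12] at $x$ relative to $v$ is

$$\xi\mapsto b'(x;\xi)-\sum_{\lambda_i>0}\lambda_in_i'(x;\xi)+N_\Xi(\xi),\qquad \Xi=N_{\partial f(x)}(v).$$

Its single-valued part appears in (4.5). Relation (4.6) takes the place of the normal cone, and accounts for the jumps. This comparison is not used below.

THEOREM 4.3. *If $f$ is non-obtuse, then $S$ is directionally differentiable at every moderate input. Moreover, $[0,T]$ can be divided into finitely many intervals on each of which the linearized problem has a unique solution, with $w=S'(u;h)$.*

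*Proof.* Let $x_\varepsilon=S(u+\varepsilon h_\varepsilon)$ and $w_\varepsilon=(x_\varepsilon-x)/\varepsilon$. By Theorem 3.4, $x_\varepsilon\to x$ and $k_\varepsilon\to k$ uniformly. Near $\bar x$ there is a vector $d$ with all $\langle d,n_i\rangle\ge1$. Therefore

$$\sum_i\ell_i^\varepsilon(t_1)\le\langle d,k_\varepsilon(t_1)-k_\varepsilon(t_0)\rangle.\tag{4.7}$$

So $V_1(k_\varepsilon)$ is bounded, and the estimate following Theorem 3.4 gives $|w_\varepsilon|\le M$. By compactness of $[0,T]$, it suffices to treat an interval $J$ in a sufficiently small neighborhood of $\bar t$, assuming that $w_\varepsilon(t_0)$ converges. If $\bar x$ is interior, the terms containing $m$ are absent.

*Step 1: a bound on the 2-variation.* Put $m^\varepsilon=(\ell^\varepsilon-\ell)/\varepsilon$. So far we know only that $V_1(m^\varepsilon)=O(1/\varepsilon)$. Let $y_\varepsilon=x_\varepsilon-u+\tilde u$, and let $N_\varepsilon$ have columns $n_i(y_\varepsilon)$. Then $N_\varepsilon\to N$ uniformly. Also $V_p(N_\varepsilon)$ is bounded, because $V_1(x_\varepsilon-u)$ is. Subtracting the two equations (3.2) gives $w_\varepsilon=\eta_\varepsilon+\int N_\varepsilon\,dm^\varepsilon$, where

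$$\begin{aligned}\eta_\varepsilon(t)={}&w_\varepsilon(t_0)+h_\varepsilon(t)-h_\varepsilon(t_0)-\int_{t_0}^t\frac{b(x_\varepsilon)-b(x)}\varepsilon\,ds\\&+\sum_i\int_{t_0}^t\frac{n_i(x_\varepsilon)-n_i(x)}\varepsilon\,d\ell_i+\sum_i\int_{t_0}^t\big(n_i(x_\varepsilon)-n_i(y_\varepsilon)\big)\,dm_i^\varepsilon.\end{aligned}$$

Whenever $x$ or $x_\varepsilon$ is on the boundary we have $\rho\le M\varepsilon$, and hence $|y_\varepsilon-x_\varepsilon|=o(\varepsilon)$. The last sum therefore has variation $o(1)$. Thus $V_1(\eta_\varepsilon)$ is bounded, and along any sequence $\varepsilon\downarrow0$ the $\eta_\varepsilon$ have a uniformly convergent subsequence.

Let $z^\varepsilon=m^\varepsilon-N_\varepsilon^Tw_\varepsilon$. By (2.2) there is $\kappa=O(\varepsilon)$ such that

$$x_\varepsilon(t)\in\Sigma_i\ \Rightarrow\ m_i^\varepsilon(t)\le z_i^\varepsilon(t)+\kappa,\qquad x(t)\in\Sigma_i\ \Rightarrow\ m_i^\varepsilon(t)\ge z_i^\varepsilon(t)-\kappa.\tag{4.8}$$

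The function $m_i^\varepsilon$ cannot increase while $x_\varepsilon\notin\Sigma_i$, nor decrease while $x\notin\Sigma_i$. By considering the last visits to $\Sigma_i$ in $[s,t]$, we see that $m_i^\varepsilon$ and $z_i^\varepsilon$ satisfy (4.3).

Let $\bar N$ have columns $n_i(\bar x)$, and put $Q=I-\bar N^T\bar N$. This matrix is symmetric with nonnegative entries, and $I-Q$ is positive definite. By the Perron–Frobenius theorem its norm is less than 1. Any $m,w,\eta$ related by (4.4), with $m(t_0)=0$, satisfy

$$m-N^Tw=Qm-N^T\eta-(N-\bar N)^T\!\int N\,dm-\bar N^T\!\int(N-\bar N)\,dm.\tag{4.9}$$

Fix $q\in(p,2)$. By (4.2), $\sup|N-\bar N|+V_q(N)$ is small when the neighborhood of $\bar t$ is small. The same holds for $N_\varepsilon$ when $\varepsilon$ is small. Hence there are $\theta<1$ and $c_1$ such that, for $N$ and for these $N_\varepsilon$,

$$\|m-N^Tw\|\le\theta\|m\|+c_1\|\eta\|.\tag{4.10}$$

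Now apply Lemma 4.2 with $\lambda\theta<1$. Since $\kappa V_1(m^\varepsilon)=O(1)$, we conclude that $\|m^\varepsilon\|$ is bounded.

Pass to a sequence along which $m^\varepsilon\to m$ pointwise and $\eta_\varepsilon\to\eta$ uniformly. Then $w_\varepsilon\to w$ and $z^\varepsilon\to z$ pointwise, (4.4) holds, and $w(t)\in T_C(x(t))$. Also $\ell^\varepsilon\to\ell$ uniformly.

*Step 2: upper semicontinuity.* Fix $s\in J$, and let $A=\{i:x(s)\in\Sigma_i\}$. We claim that

$$\limsup_{\varepsilon\to0,\ \tau\to s}z_i^\varepsilon(\tau)\le z_i(s)\qquad(i\in A).\tag{4.11}$$

Let $Q^s$ be the identity minus the Gram matrix of the $n_i(x(s))$, $i\in A$. It too has nonnegative entries and norm less than 1. For $j\notin A$ and small $\varepsilon$, the function $m_j^\varepsilon$ is constant on a fixed neighborhood of $s$. So (4.1) and (4.2) give, for $i\in A$,

$$z_i^\varepsilon(\tau)-z_i^\varepsilon(s)=\sum_{j\in A}Q^s_{ij}\big(m_j^\varepsilon(\tau)-m_j^\varepsilon(s)\big)+o(1)\tag{4.12}$$

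as $\varepsilon\to0$ and $\tau\to s$. Let $\mu_i\ge0$ be the upper limit of $m_i^\varepsilon(\tau)-m_i^\varepsilon(s)$.

Suppose that $\mu_i>0$ is attained along $\tau_\varepsilon\to s$. Let $\tau_\varepsilon'$ be the last time up to $\tau_\varepsilon$ at which $x_\varepsilon\in\Sigma_i$. After passing to a subsequence, one of two cases holds, and in each this time exists and tends to $s$.

- If $\tau_\varepsilon>s$, then $m_i^\varepsilon$ has increased on $[s,\tau_\varepsilon]$, so $\tau_\varepsilon'\ge s$.
- If $\tau_\varepsilon<s$, then $m_i^\varepsilon$ has decreased on $[\tau_\varepsilon,s]$. So $\ell_i$ is nonconstant on every left neighborhood of $s$. Since $\ell_i^\varepsilon\to\ell_i$, for each $\delta>0$ the function $\ell_i^\varepsilon$ is eventually nonconstant on $[s-\delta,\tau_\varepsilon]$.

By (4.8),

$$m_i^\varepsilon(\tau_\varepsilon)-m_i^\varepsilon(s)\le m_i^\varepsilon(\tau'_\varepsilon)-m_i^\varepsilon(s)\le z_i^\varepsilon(\tau'_\varepsilon)-z_i^\varepsilon(s)+2\kappa.$$

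With (4.12) this yields $0\le\mu\le Q^s\mu$. Hence $\mu=0$, and (4.12) gives (4.11).

*Step 3: the limit solves the linearized problem.* If $s\in\Phi_i(t)$, then $m_i^\varepsilon(t)\ge m_i^\varepsilon(s)\ge z_i^\varepsilon(s)-\kappa$. Thus $m_i(t)\ge z_i(s)$.

For the reverse inequality, suppose first that $x_\varepsilon$ avoids $\Sigma_i$ on $[t_0,t]$ along a subsequence. Then $\ell_i(t)=0$ and $m_i(t)=0=z_i(*)$. Otherwise, let $\tau_\varepsilon$ be the last visit up to time $t$, and assume that $\tau_\varepsilon\to s$. Since $\ell_i^\varepsilon(\tau_\varepsilon)=\ell_i^\varepsilon(t)$, we have $s\in\Phi_i(t)$. Also $m_i^\varepsilon(t)\le z_i^\varepsilon(\tau_\varepsilon)+\kappa$, so (4.11) gives $m_i(t)\le z_i(s)$.

This proves (4.6). Proposition 3.3 and dominated convergence now give (4.5).

*Step 4: uniqueness.* Let $\Delta$ denote the difference of two solutions. For $s<t$, the set $\Phi_i(t)$ is either a subset of $(s,t]$ or the union of $\Phi_i(s)$ with such a subset. Hence $\Delta m_i$ and $\Delta z_i$ satisfy (4.3) with $\kappa=0$. By Lemma 4.2 and (4.10),

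$$(1-\theta)\|\Delta m\|\le c_1\|\Delta\eta\|.$$

So $\sup|\Delta w|\le c_2\|\Delta\eta\|$. On the other hand, $b'$ and $n_i'$ are uniformly Lipschitz in the direction. Thus (4.5) gives

$$\|\Delta\eta\|\le c_3\Big(t_1-t_0+\sum_i\ell_i(t_1)\Big)\sup|\Delta w|.$$

For short $J$ all the differences vanish. Every sequence in Step 1 therefore has the same limit. ∎

An input can be moderate without having finite 2-variation, provided that the trajectory spends little time near the boundary.

PROPOSITION 4.4. *Suppose that $u$ is Hölder continuous of order $\alpha\le1$, and that $\{t:\rho(t)\le\delta\}$ has measure $O(\delta^\beta)$. If $\alpha(2+\beta)>1$, then $u$ is moderate.*

*Proof.* Choose $\alpha'\in(0,\alpha)$ and $p\in[1,2)$ with $\alpha p+\alpha'\beta>1$. The Faber–Schauder expansion writes $u$ as an affine function plus a series of tent functions over the dyadic intervals $I$, of heights $O(|I|^\alpha)$. Form $\tilde u$ by deleting the tents for which $\min_I\rho>|I|^{\alpha'}$. Then $|u(t)-\tilde u(t)|=O(\rho(t)^{\alpha/\alpha'})$.

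Since $k$ is constant after the last contact with the boundary, $\rho(t)\le\rho(s)+O((t-s)^\alpha)$ for $s<t$. If the tent over an interval of length $l$ is kept, then $\rho=O(l^{\alpha'})$ on the next interval of that length. So at most $1+O(l^{\alpha'\beta-1})$ tents of this size are kept. Their sum has $p$-variation

$$O\big(l^\alpha+l^{\alpha+(\alpha'\beta-1)/p}\big),$$

which is summable over dyadic $l$. ∎

COROLLARY 4.5. *Let $f$ be non-obtuse, $x_0\in C$, and $B$ a standard Brownian motion. With probability one, $S$ is directionally differentiable at $x_0+B$.*

*Proof.* The solution $x$ is a continuous semimartingale. By (2.3) and compactness, there are finitely many $C^2$ functions $G$ on $\mathbf R^n$ with the following property: if $\rho(t)\le\delta$ and $\delta$ is small, then one of them has $|G(x(t))|\le2\delta$ and $|\nabla G(x(t))|\ge1/2$.

The semimartingale $G(x)$ has quadratic variation $\int|\nabla G(x)|^2dt$. Almost surely its local times are locally bounded in the level [13, Chapter VI, §1]. The occupation formula therefore gives the hypothesis of Proposition 4.4 with $\beta=1$. Take $\alpha\in(1/3,1/2)$. ∎

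When the input has bounded variation, the direction may be rough instead. This is the form needed for delta theorems.

COROLLARY 4.6. *If $f$ is non-obtuse and $V_1(u)<\infty$, then the limit in Definition 2.3 exists for all continuous $h_\varepsilon\to h$ uniformly with $u(0)+\varepsilon h_\varepsilon(0)\in C$.*

*Proof.* Given $\delta>0$, take a smooth $\hat h$ within $\delta$ of $h$, and put $\hat h_\varepsilon=\hat h-\hat h(0)+h_\varepsilon(0)$. Let $x^1=S(u+\varepsilon h_\varepsilon)$ and $x^2=S(u+\varepsilon\hat h_\varepsilon)$.

On $J$ put $w=x^1-x^2$ and $m=\ell^1-\ell^2$, and let $N$ have columns $n_i(x^2)$. For small $\varepsilon$, (4.4) holds with

$$\sup|\eta|\le|w(t_0)|+6\varepsilon\delta+c_3\Big(t_1-t_0+\sum_i\ell^1_i(t_1)\Big)\sup|w|.$$

As before, (2.2) gives (4.3), now with $\kappa=O(\sup|w|^2)$. Hence $\sup|m_i|\le\sup|z_i|+\kappa$.

By (4.7), both $\sum\ell^1_i(t_1)$ and $V_1(N)$ are small for short $J$ and small $\varepsilon$. Integration by parts in (4.9) then gives (4.10) in the supremum norm. Since $\sup|w|\to0$, all the small terms can be absorbed.

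Passing through finitely many intervals, we obtain $\sup|x^1-x^2|\le c_4\varepsilon\delta$ for small $\varepsilon$, with $c_4$ independent of $\delta$. Apply Theorem 4.3 to $\hat h_\varepsilon$, and let $\delta\downarrow0$. ∎

In contrast with the flat case [10], some restriction on the input is necessary.

*Example 4.7.* Let $f$ be the indicator of the unit ball of $\mathbf R^3$. Fix orthogonal unit vectors $e,\xi$, and constant vectors $h_\varepsilon\to\xi$ with $|e+\varepsilon h_\varepsilon|=1$.

Let $x$ be a piecewise smooth path on the sphere starting at $e$. Let $\ell$ be piecewise linear and strictly increasing, with $\ell(0)=0$. Then $x=S(u)$ for $u=x+\int x\,d\ell$. The linearized problem is solved by $e^{-\ell}$ times the parallel transport of $\xi$ along $x$.

Build an input in stages, the $j$th lasting for time $2^{-j}T$. In stage $j$, the path runs $\nu_j\ge2^j$ times around a circle through $e$ enclosing area $\pi/\nu_j$, while $\ell$ increases by $l_j\le2^{-j}$. By the Gauss–Bonnet formula, each stage reverses the transported vector. If the input is frozen after stage $j$, the derivative at $T$ is therefore $(-1)^j\exp(-l_1-\dots-l_j)\,\xi$.

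Choose $\varepsilon_j<1/j$ at which the difference quotient is within $1/10$ of this vector. By continuity of $S$, we can make all later stages so small in the uniform norm that they change this quotient by less than $1/10$. For the resulting input the quotients do not converge.

Stage $j$ has $p$-variation $O(\nu_j^{1/p-1/2}+l_j)$. So this input has finite $p$-variation for every $p>2$.

**5. Characterization of the amenable functions with differentiable flow.** Suppose now that Definition 3.1 fails at some point. The plan is to approach that point in two different ways on alternate scales, as in the polyhedral counterexamples of [2]. The added difficulty is that small kinks of $f$ on the way may destroy the perturbation. We overcome it by choosing the initial point along with the input.

After a translation, the point is $0$. After subtracting a linear function from $f$, which only shifts $\dot u$ by a constant, we may assume that $0$ is a vertex of $P=\partial f(0)$. Let $\sigma\ge0$ be the support function of $P$. Its domain is $T_C(0)$. Its zero set $K$ is a cone with nonempty interior, and $K\ne\mathbf R^n$. The *model flow* $S_0$ is the flow (1.1) of the convex function $\sigma$. It satisfies (2.4) with $c'=0$.

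LEMMA 5.1. *Let $U$ be piecewise linear with $U(0)=0$. Suppose that $y_r\to y$ as $r\downarrow0$, with $ry_r\in C$. Let $x_r$ solve (1.1) with input $ry_r+rU(t/r)$. Then $x_r(rs)/r\to S_0(y+U)(s)$ uniformly on bounded intervals.*

*Proof.* The rescaled solutions are uniformly Lipschitz, by Proposition 2.2. Suppose that $v_r\in\partial f(ra_r)$, with $v_r\to v$ and $a_r\to a$. Then $v\in P$. Using (2.1) at $0$ and at $ra_r$, we get $\langle v-v',a\rangle\ge0$ for all $v'\in P$. Thus $v\in\partial\sigma(a)$. Since $\partial\sigma$ has convex values, every uniform limit solves the model inclusion, whose solution is unique. ∎

A *route* is a piecewise linear path $Y$ in $K$, defined on a compact interval and ending at $0$. It satisfies $S_0(Y)=Y$. Its *outcome* $O_Y(\xi)$ is the final value of $S_0(Y+\xi)$. The outcome is nonexpansive in $\xi$.

LEMMA 5.2. *There are a unit vector $\xi$ and routes $Y_1,Y_2$ with a common initial point $y_0$, such that $y_0$ and $y_0+\xi$ lie in $\operatorname{int}K$ and $O_{Y_1}(\xi)\ne O_{Y_2}(\xi)$.*

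*Proof.* First suppose that $P\ne N_C(0)$. Then $K\ne T_C(0)$. Take a unit vector $\xi\in\operatorname{int}T_C(0)\setminus K$, and take $y_0$ deep inside $K$. Let $Y_1$ run straight to $0$ in a very short time. Since $\partial\sigma$ is bounded on $\operatorname{int}T_C(0)$, the outcome is close to $\xi$, and so lies outside $K$. Let $Y_2$ be $Y_1$ followed by a pause at $0$. During the pause, $\sigma$ strictly decreases along the perturbed solution. So the outcomes differ.

Next suppose that $P=N_C(0)$. Then $\sigma$ is the indicator of $K$, and two facets of $K$ have inner unit normals with $\langle n_1,n_2\rangle>0$. Take $\xi=-n_1$. Let $Y_i$ run from $y_0$ straight to a relative interior point of the $i$th facet, and then straight to $0$. Dilate the routes so that $y_0$ is at distance greater than 1 from every facet hyperplane, and each first leg is at distance greater than 1 from all but its own.

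The difference $w=S_0(Y_i+\xi)-Y_i$ has norm at most 1. So only the $i$th facet acts on the first leg, at the end of which

$$w=-n_1+\langle n_1,n_i\rangle n_i.$$

For $i=1$ this is $0$, and the outcome is $0$. For $i=2$, the extremality of $n_1$ shows that $-w$ is not in the cone of inner normals. Hence $\langle a,w\rangle>0$ for some $a\in K$. The velocity of $w$ always lies in that cone, so $\langle a,w\rangle$ cannot decrease. The outcome is therefore not $0$. ∎

We can now prove the characterization.

THEOREM 5.3. *Let $f$ be amenable at every point of its compact domain $C$, and suppose that every tangent cone to $C$ has nonempty interior. The following are equivalent.*

(a) *The function $f$ is non-obtuse.*

(b) *The flow $S$ is directionally differentiable at every absolutely continuous input.*

(c) *For every absolutely continuous input $u$ with $u(0)\in\operatorname{int}C$, every $t\in[0,T]$ and every $\xi\in\mathbf R^n$, the function $\varepsilon\mapsto S(u+\varepsilon\xi)(t)$ has a right derivative at $0$.*

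*Proof.* Theorem 4.3 shows that (a) implies (b), and (b) clearly implies (c). Suppose that (a) fails, and take the objects of Lemma 5.2.

Choose a closed convex cone $K'\subset\{0\}\cup\operatorname{int}K$ with $y_0$ and $y_0+\xi$ in its interior. The nonzero points of $K'$ near the origin lie in $\operatorname{int}C$; at a boundary point this follows from (2.3). Fix small $\gamma,\delta>0$. The constants implied by $O(\cdot)$ below do not depend on $\gamma$, $\delta$ or $j$.

We construct the increments of the input on successive intervals $[t_j,t_{j+1}]$, where $t_0=0$. Write $X_j(a)$ for the state at time $t_j$ that results from the initial point $a$. The total time and total variation will be so small that, by (2.4), every $X_j$ has Lipschitz constant at most $1+\gamma$.

We also construct points $a_j$ such that $X_j(a_j)\in\operatorname{int}K'$, the derivative $d_j$ of $s\mapsto X_j(a_j+s\xi)$ at $0$ exists, and

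$$\langle d_j,\xi\rangle>1-\gamma.\tag{5.1}$$

Since $|d_j|\le1+\gamma$, this gives $|d_j-\xi|^2\le5\gamma$. In particular $y_0+d_j\in\operatorname{int}K'$. To start, take $a_0\in\operatorname{int}K'$ very close to $0$.

At stage $j$, let $Y$ be $Y_1$ or $Y_2$ according to the parity of $j$. Put $Y^\delta=(1-\delta)Y+\delta y_0$. This path lies in $\delta y_0+K$ and ends at $\delta y_0$. Choose $s_0\in(0,\delta)$ so that the ball of radius $3s_0$ about $\delta y_0$ lies in $\operatorname{int}K'$. For small $r>0$, extend the input in two steps.

First, let it change linearly by $ry_0-X_j(a_j)$ in a very short time, at most $r^2$. Consider the three states $X_j(a_j+sr\xi)$ with $s\in\{0,s_0,1\}$. If they were simply translated, they would travel along segments in $\operatorname{int}K'$, and hence in $\operatorname{int}C$. There the subgradients are bounded by $L$. So if the time is short enough, the actual states arrive at $r(y_0+sd_j)+o(r)$.

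Second, apply the increments of $rY^\delta(\cdot/r)$. By Lemma 5.1, as $r\downarrow0$,

$$\frac{X_{j+1}(a_j+sr\xi)}r\longrightarrow\begin{cases}\delta y_0+sd_j,&s=0,\ s_0,\\ O_Y(d_j)+O(\delta),&s=1.\end{cases}\tag{5.2}$$

Fix $r=r_j$ so small that the errors in (5.2) are less than $s_0$. Require also that the Lipschitz function

$$s\mapsto\langle X_{j+1}(a_j+s\xi),\xi\rangle$$

have mean slope greater than $1-\gamma$ on $[0,s_0r_j]$. This is possible because (5.1) is strict. For $j\ge1$, require $r_j\le\delta r_{j-1}$.

Some point of differentiability $a_{j+1}$ on the segment from $a_j$ to $a_j+s_0r_j\xi$ then satisfies (5.1). Its image $X_{j+1}(a_{j+1})$ lies within $3s_0r_j$ of $\delta r_jy_0$, and so in $\operatorname{int}K'$. This completes the stage.

Stage $j$ takes time $O(r_j)$, and its input has variation $|X_j(a_j)|+O(r_j)$. Also $|X_{j+1}(a_{j+1})|=O(\delta r_j)$. So the totals are as small as required when $a_0$ and $r_0$ are small. We obtain limits $t_j\to t_\infty<T$ and $a_j\to a\in\operatorname{int}C$. Let $u$ start at $a$, have the increments just constructed, and be constant after $t_\infty$. It is absolutely continuous.

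We have $|a-a_j|=O(\delta r_j)$. By Proposition 2.2, every solution moves by $O(\delta r_j)$ between $t_{j+1}$ and $t_\infty$. Hence (5.2) gives

$$\frac{S(u+r_j\xi)(t_\infty)-S(u)(t_\infty)}{r_j}=O_Y(\xi)+O(\delta+\sqrt\gamma),$$

where $Y$ alternates between $Y_1$ and $Y_2$. For small $\gamma$ and $\delta$ these quotients do not converge. So (c) fails. ∎
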